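# Finite-Time Leader-Following Consensus for a Class of High-Order Perturbed Multi-agent Systems under Unknown and Unbounded Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus criteria for high-order agents with unknown time-varying delays usually limit the size of the delays or exclude unstable agents. We remove both restrictions for identical single-input linear agents with a known model, bounded matched perturbations and noise-free delayed relative states. The agents must satisfy a spectral condition, which is generic for order at least three and holds for every non-Hurwitz agent whose characteristic polynomial has positive coefficients. Each follower uses its own state and the data from one neighbor that is closer to the leader. One nonlinear protocol, designed without information on the delays, then achieves exact consensus in finite time whenever $t-\tau(t)\to\infty$ on the links used. If the delays are bounded by an unknown $\tau^\star$ and the network has depth $D$, the settling time is $O(D(\tau^\star+1))$, against a lower bound of $(D-1)\tau^\star$. If the agents have a nonreal eigenvalue in the closed right half-plane, we also show that no linear protocol converges uniformly over slowly varying delays beyond an explicit size.

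## I. Introduction

Multi-agent systems (MASs) model vehicle platoons, power networks and teams of robots. A basic task in such systems is leader-following consensus, in which every agent must reproduce the motion of a reference agent from local information. That information arrives late, and the delay usually differs between links and changes with time.

Gholami [1] studied this task for perturbed agents in companion form with positive coefficients. The protocol of [1] adds an integral sliding mode term to a static feedback of delayed relative states. Its main theorem asserts asymptotic consensus when the delays are symmetric, have known bounds and vary at rates below one, and certain linear matrix inequalities (LMIs) are feasible. Related delay-dependent LMI criteria appear in [2], [3].

Other results restrict the agents or change the objective. Agents that are not exponentially unstable tolerate a uniform constant delay up to an explicit bound [4], and known constant delays of any size [5]. In [5], bounded delays may also be unknown and time-varying if all eigenvalues are zero. Unknown nonuniform delays are allowed in [6], where the agents agree only up to time shifts. Unbounded delays have been treated for single integrators [7].

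For a single plant with a nonzero pole in the closed right half-plane, linear time-invariant control has a limited delay margin [8]. Periodic controllers overcome this limit for constant or slowly varying delays with a known bound [9], [10]. Zhou and Zhang [11] do not need to know the bound, but their input delays are bounded and rate-limited, and their non-decaying modes have eigenvalue zero. Zhang, Fridman and Wang [12] recently obtained fixed-time stabilization of nilpotent systems under an unknown constant delay with a known bound. They allow unknown fast-varying measurement delays only for single integrators, and explain why their method does not extend to a general state matrix [12, Remark 7].

We keep the agents, perturbations and measured signals of [1] and change the protocol. The LMIs, the delay bound, the rate bound and the symmetry are all replaced by the condition $t-\tau_{ij}(t)\to\infty$. For every non-Hurwitz agent admitted in [1], consensus becomes exact after a finite time that does not depend on the initial state. Hurwitz agents synchronize exponentially without communication. To our knowledge, this is the first consensus result for exponentially unstable agents under unknown, unbounded and arbitrarily varying delays. Our spectral condition excludes the integrator chains of [11], [12].

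The construction uses the fact that a relative measurement contains the receiver's own state with the same delay. A fast-growing motion of the receiver therefore dates the data, and two data determine the error exactly. The main difficulty is to stop. Without a delay bound, old data from the agent's own maneuver may arrive at any later time and be mistaken for a new error. We confine each maneuver of a synchronized agent to a cone in which no nonzero free motion can remain, so that an idle agent can ignore all data in the cone.

The sliding mode term is due to Utkin and Shi [13] and plays the same role as in [1]. Alternating estimation and control against an unknown delay goes back at least to [9], [10]. Steering by a Gramian is classical and is also used in [12]. The delay condition is the total asynchronism assumption of distributed computation [14].

Section II collects the auxiliary results and Section III states the problem. Section IV contains the protocol and the main theorem. Section V gives two lower bounds, Section VI an example, and Section VII the conclusions. The proofs are in the Appendix.

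## II. Preliminaries

We write $x'$ for the transpose, $\|\cdot\|$ for the Euclidean and induced norms, and $\Psi^k$ for the $k$-th iterate of a map $\Psi$.

The network is a directed graph on $\{0,1,\dots,N\}$ with leader $0$. An edge $(i,j)$ means that follower $i$ receives data about its neighbor $j$. The leader is *globally reachable* if every follower has a directed path to it. Let $D_i$ be the length of a shortest such path, with $D_0=0$, and let $D=\max_iD_i$. A *parent* of $i$ is a neighbor $j$ with $D_j=D_i-1$.

Throughout,

$$
A=\begin{bmatrix}0&1&&\\ &\ddots&\ddots&\\ &&0&1\\ -a_1&-a_2&\cdots&-a_n\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \vdots\\0\\ b\end{bmatrix},\tag{1}
$$

with real $a_k$ and $b>0$. This pair is controllable.

**Condition (S).** Counting multiplicities, every vertical line in the complex plane contains at most $n-1$ eigenvalues of $A$, and at most $n-2$ if one of them is real.

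Condition (S) forces $n\ge3$. For $n\ge 3$ it holds whenever the eigenvalues are simple and only conjugate ones share a real part. This is an open dense set of coefficients.

**Lemma 1.** If $a_1,\dots,a_n>0$ and $A$ is not Hurwitz, then (S) holds and $A$ has a nonreal eigenvalue with nonnegative real part. ∎

Assume (S) for the rest of this section. Let $\sigma_1<\dots<\sigma_m$ be the distinct real parts of the eigenvalues, so that $2\le m\le n$. Let $L_k\subset\mathbb R^n$ be the spectral subspace of the eigenvalues with real part $\sigma_k$, and put $\mathcal L=L_1\cup\dots\cup L_m$. Let $\Pi_k$ be the spectral projection onto $L_1\oplus\dots\oplus L_k$. For $\eta>0$, define

$$
\mathcal C_\eta=\bigcup_{k=1}^{m-1}\big\{x:\ \|\Pi_kx\|\ge\eta\|x\|,\ \ \|x-\Pi_kx\|\ge\eta\|x\|\big\}.\tag{2}
$$

This cone contains $0$ and is invariant under multiplication by real scalars.

**Lemma 2.**

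(a) Every compact set disjoint from $\mathcal L$ lies in some $\mathcal C_\eta$.

(b) For each $\eta>0$ there is $c(\eta)>0$ with the following property. If $z\ne0$ and the times $\theta_1<\dots<\theta_n$ are at least $c(\eta)$ apart, then $e^{A\theta_l}z\notin\mathcal C_\eta$ for some $l$. ∎

Put $\alpha=\|A\|$, fix $\kappa>\alpha$, and define

$$
w=(\kappa I-A)^{-1}B,\qquad R=1+\|w\|,\qquad G(z,s)=e^{As}z+e^{\kappa s}w.\tag{3}
$$

The functions $G(z,\cdot)$ are the solutions of $\dot x=Ax+Be^{\kappa s}$. The next lemma shows that two samples at unknown times determine such a solution.

**Lemma 3.** There is $c_0>0$ with the following property. Let $\|z\|,\|\tilde z\|\le R$, let $s_1,\tilde s_1,\tilde s_2\ge c_0$, and let $s_2\ge s_1+c_0$. If $G(z,s_k)=G(\tilde z,\tilde s_k)$ for $k=1,2$, then $z=\tilde z$. ∎

The last lemma provides arbitrarily large loops inside one fixed cone.

**Lemma 4.** There are constants $H,\eta,\varepsilon>0$, a scalar function $u^\star$ and a row-valued function $K$, both bounded, piecewise continuous and zero for $t>H$, with the following properties. For the system $\dot x=Ax+Bv$, let $\gamma(t)$ be the solution from $w$ under $v=u^\star$, and let $M(t)\xi$ be the solution from $\xi$ under $v=K(t)\xi$. Then:

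(a) $\gamma(t)=0$ and $M(t)=0$ for $t\ge H$;

(b) $\gamma(t)+M(t)\xi\in\mathcal C_\eta$ for all $t\ge0$ and $\|\xi\|\le\varepsilon$;

(c) $G(-w,s)\in\mathcal C_\eta$ for all $s\ge0$. ∎

## III. Problem Statement

The followers and the leader obey

$$
\dot x_i=Ax_i+Bu_i+B\omega_i\quad(i=1,\dots,N),\qquad \dot x_0=Ax_0.\tag{4}
$$

**Assumption 1.** The perturbations are measurable, and $|\omega_i(t)|\le\Gamma$ for a known $\Gamma$. ∎

As in [1], follower $i$ knows its own state and receives, for each neighbor $j$, the signal

$$
y_{ij}(t)=x_i(t-\tau_{ij}(t))-x_j(t-\tau_{ij}(t)),\qquad \tau_{ij}(t)\ge0.\tag{5}
$$

We call $t-\tau_{ij}(t)$ the *origin* of the datum $y_{ij}(t)$. The receiver does not know the origin, and no other messages are exchanged.

Let $e_i=x_i-x_0$. Arbitrary bounded initial functions are given on an interval $I_0\subset(-\infty,0]$ that contains $0$ and all negative origins. Put $E_0=\max_i\sup_{I_0}\|e_i\|$. The objective is to make every $e_i$ vanish after a finite time, with a protocol that does not depend on the delays.

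## IV. Proposed Distributed Consensus Protocol

Each follower $i$ is assigned one parent $j$ and uses only $y=y_{ij}$. With $\rho>\Gamma$, it applies

$$
u_i=v_i-\rho\,\mathrm{sign}(S_i),\qquad
S_i(t)=\Big[x_i(t)-x_i(0)-\int_0^t(Ax_i+Bv_i)\,ds\Big]_n.\tag{6}
$$

Here $[\cdot]_n$ is the last component, and solutions are understood in the sense of Filippov.

Take $H,\eta,\varepsilon,u^\star,K$ from Lemma 4 and write $\mathcal C=\mathcal C_\eta$. Choose a sampling period $h$ such that

$$
h\ge\max\{H,c_0,c(\eta)\},\qquad e^{(\kappa-\alpha)h}\ge\max\Big\{\frac{4R}{\|w\|},\frac{\|w\|}{\varepsilon}\Big\}.\tag{7}
$$

These choices involve only $(A,B)$. The follower reads $y$ at the instants $0,h,2h,\dots$ and generates $v_i$ as follows, starting in Step 1.

**Algorithm 1.**

1. *Idle.* Apply $v_i=0$ until a sampling instant $t_0$ at which $y(t_0)\notin\mathcal C$. A *cycle* then starts, with amplitude
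$$
r=e^{\alpha t_0}\Big(\|y(t_0)\|+b\int_0^{t_0}|v_i|\,ds\Big)>0.\tag{8}
$$

2. *Probe.* Apply $v_i(t)=re^{\kappa(t-t_0)}$ until time $t_2$. For $k=1,2$, the time $t_k$ is the first sampling instant strictly after $t_{k-1}$ at which
$$
\|y(t_k)\|>\Theta_k:=2Rr\,e^{\kappa(t_{k-1}-t_0+h)}.\tag{9}
$$

3. *Decode.* Find $\hat z$ with $\|\hat z\|\le R$ such that, for $k=1,2$,
$$
y(t_k)=rG(\hat z,s_k)\quad\text{for some }s_k\in[t_{k-1}-t_0+h,\ t_k-t_0].\tag{10}
$$
By Lemma 3 there is at most one such $\hat z$. If there is none, put $\hat z=0$.

4. *Return.* With $\bar s=t_2-t_0$, apply
$$
v_i(t_2+t)=r\big(e^{\kappa\bar s}u^\star(t)+K(t)e^{A\bar s}\hat z\big),\qquad 0\le t<h.\tag{11}
$$
The cycle ends at $t_2+h$, and Step 1 applies from that instant on.

Each equation in (10) gives $\hat z$ explicitly in terms of $s_k$, so decoding is a search over two bounded scalars.

**Assumption 2.** On every link from a follower to its parent, $t-\tau_{ij}(t)\to\infty$ as $t\to\infty$. ∎

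The delays may be unbounded and discontinuous, and data may be repeated, skipped or reordered. Under Assumption 2 there is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ such that, on all parent links,

$$
s\ge\psi(t)\quad\Longrightarrow\quad s-\tau_{ij}(s)\ge t.
$$

Necessarily $\psi(t)\ge t$. Put $\Psi(t)=\psi(t+2h)+h$. The agents know neither $\psi$ nor $\Psi$.

**Lemma 5.** Let (S) and Assumption 2 hold, and let follower $i$ with parent $j$ run Algorithm 1. Suppose that $\delta=x_i-x_j$ satisfies $\dot\delta=A\delta+Bv_i$ almost everywhere on $[T,\infty)$, for some $T\ge0$. Then, whatever happened before $T$, we have $\delta(t)=0$ and $v_i(t)=0$ for all $t\ge\Psi^{n+17}(T)$. ∎

**Theorem 1.** Consider the MAS (4), (5) on a directed graph with a globally reachable leader. Let (S) and Assumptions 1 and 2 hold, and let every follower use (6) and Algorithm 1. Then the following hold for all initial functions.

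(i) Consensus is exact after a time independent of the initial state:
$$
x_i(t)=x_0(t),\quad v_i(t)=0\qquad\text{for all }t\ge T_i:=\Psi^{(n+17)D_i}(0).\tag{12}
$$

(ii) If the delays on the parent links are bounded by some $\tau^\star$, known or not, one may take
$$
T_i=(n+17)D_i(\tau^\star+3h).\tag{13}
$$

(iii) Consensus is Lyapunov stable: $\|e_i(t)\|+|v_i(t)|\le CE_0$ for all $i$ and $t\ge0$. The constant $C$ depends only on $(A,B)$, the design choices and $\max_iT_i$. ∎

**Corollary 1.** Let $a_1,\dots,a_n>0$, as in [1]. Let the leader be globally reachable and let Assumption 1 hold. Then a single protocol of the form (6) gives $\|x_i-x_0\|\to0$ for all delays satisfying Assumption 2. If $A$ is not Hurwitz, Theorem 1 applies. If $A$ is Hurwitz, the choice $v_i=0$ gives exponential convergence. ∎

**Remark 1.** Finite-time consensus persists when $\Gamma$ is finite but unknown. Start with a gain $\rho_i=1$, and double it at each sampling instant at which $S_i$ was not identically zero during the preceding period. Once $\rho_i>\Gamma$, the variable $S_i$ reaches zero in finite time and stays there. Hence there are finitely many doublings, and all $S_i$ vanish from some time on. Lemma 5 then applies successively along the parent links. The bounds (12), (13) and part (iii) are not claimed for this variant. ∎

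**Remark 2.** Like the theorem of [1], Theorem 1 assumes an exact model and noise-free measurements. We make no claim of robustness to noise or input saturation. The probe can be large, and the constant $C$ can grow very quickly with the delays and the depth. ∎

## V. Limits on the Delay Bound and the Settling Time

In [1] the gains are tuned to maximize the admissible delay. We show that no such tuning, and no other linear design, can give Theorem 1 for the non-Hurwitz agents considered there.

Set the perturbations and the initial data of the followers and their controllers to zero. Call a protocol *linear* if the stacked follower state $X$ is then obtained from the signals $(y_{ij})$ by a causal linear operator on continuous functions. The operator may be time-varying and centralized. It may depend on the graph and on bounds for the delays, but not on the delay signals. The protocol of [1] is linear on its sliding manifold.

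**Theorem 2.** Let $A\xi=\mu\xi$, where $\xi\ne0$ and $\mu=\sigma+\mathrm i\beta$ with $\sigma\ge0$ and $\beta>0$. Let $0<\bar d<1$ and

$$
\tau^\star>\Big(2+\frac3{\bar d}\Big)\frac\pi\beta.\tag{14}
$$

Let $\mathcal D$ be the class of smooth delays, common to all links and bounded away from zero, with $\tau(t)<\tau^\star$ and $|\dot\tau(t)|\le\bar d$. Take zero perturbations, zero follower and controller data, and $x_0(t)=\mathrm{Re}(e^{\mu t}\xi)$ for $t\ge-\tau^\star$. Then, for every graph, every linear protocol, every follower $i$ and every $t\ge0$,

$$
\sup_{\tau\in\mathcal D}\|e_i(t)\|\ge\|x_0(t)\|\ge\inf_{s\ge0}\|x_0(s)\|>0.\tag{15}
$$

Moreover, $e_i$ cannot both be bounded uniformly over $\mathcal D$ and tend to zero for each $\tau\in\mathcal D$. ∎

The delays in $\mathcal D$ satisfy the delay assumptions of [1]. By Lemma 1, Theorem 2 covers all non-Hurwitz agents of [1]. It is a counterpart, for time-varying protocols and delays, of the limitation in [8].

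**Theorem 3.** Let all delays equal a constant $\tau^\star>0$, and let $\omega_i=0$. Consider any protocol in which $x_i$ on $[0,t]$ is determined by the initial data of follower $i$ and its signals $y_{ij}$ on $[0,t]$. If exact consensus holds at a time $T\ge0$ for all initial functions, then $T>(D-1)\tau^\star$. ∎

For $D\ge2$ and $\tau^\star\ge h$, the settling time (13) is therefore optimal up to the factor $8(n+17)$, even among such protocols that know the delays.

## VI. Verification of Results

We illustrate the results analytically on the four-follower graph of [1]. Its edges are $(1,0)$, $(1,3)$, $(2,4)$, $(3,4)$, $(4,1)$ and $(4,2)$. The parents of followers $1,4,2,3$ are $0,1,4,4$, so $D=3$.

Take $b=1$ and $(a_1,a_2,a_3)=(30,4,1)$. The characteristic polynomial is

$$
\lambda^3+\lambda^2+4\lambda+30=(\lambda+3)\big((\lambda-1)^2+9\big).
$$

The agents are exponentially unstable and satisfy (S).

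- For $\bar d=1/2$, Theorem 2 excludes uniform convergence under every linear protocol once $\tau^\star>8\pi/3$.
- For every $\tau^\star$, and without a rate bound, Theorem 1 gives exact consensus by time $60(\tau^\star+3h)$.
- The same protocol reaches exact consensus for all delays with $0\le\tau_{ij}(t)\le t-\ln(1+t)$. Here one may take $\psi(t)=e^t-1$.

## VII. Conclusions

Under Condition (S), with an exact model, noise-free data and an assigned parent for each follower, one protocol achieves finite-time leader-following consensus for all delays with $t-\tau_{ij}(t)\to\infty$. Together with the elementary Hurwitz case, this removes the LMIs and the size, rate and symmetry restrictions for every agent considered in [1]. For the non-Hurwitz agents, no linear protocol gives the same guarantee. Measurement noise, smaller transients and automatic selection of the parents remain open.

## Appendix

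### Proof of Lemma 1

The characteristic polynomial has positive coefficients, so it has no root in $[0,\infty)$. Since $A$ is not Hurwitz, it has a nonreal conjugate pair of eigenvalues with nonnegative real part. Since $\mathrm{tr}A=-a_n<0$, it also has an eigenvalue with negative real part. Thus no vertical line contains all eigenvalues.

Suppose a line contains exactly $n-1$ of them. The remaining eigenvalue is real by conjugate symmetry. The line therefore contains the pair above and lies in the closed right half-plane. Hence it contains no real eigenvalue. ∎

### Proof of Lemma 2

(a) A vector $x\notin\mathcal L$ has at least two nonzero components in $L_1\oplus\dots\oplus L_m$. The continuous function
$$
\max_{k<m}\ \min\{\|\Pi_kx\|,\|x-\Pi_kx\|\}/\|x\|
$$
is therefore positive outside $\mathcal L$. Take $\eta$ to be its minimum on the compact set.

(b) Suppose all $n$ points lie in $\mathcal C_\eta$. Since $m-1<n$, two of them lie in the same set of the union (2), say the $k$-th. Write them as $x\neq0$ and $e^{As}x$, where $s>0$ is the difference of their times. Let $A_-$ and $A_+$ be the restrictions of $A$ to the range and the kernel of $\Pi_k$. Then
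$$
\eta\|x\|\le\|e^{-A_+s}\|\,\|I-\Pi_k\|\,\|e^{As}x\|,\qquad
\eta\|e^{As}x\|\le\|e^{A_-s}\|\,\|\Pi_k\|\,\|x\|.
$$
Multiplying these gives
$$
\eta^2\le\|\Pi_k\|\,\|I-\Pi_k\|\,\|e^{A_-s}\|\,\|e^{-A_+s}\|.
$$
The right side tends to zero as $s\to\infty$, because $\sigma_k<\sigma_{k+1}$. Choose $c(\eta)$ so that this inequality fails for all $k$ and all $s\ge c(\eta)$. ∎

### Proof of Lemma 3

By controllability, every complex left eigenvector $\ell$ of $A$, with eigenvalue $\mu$, satisfies

$$
\ell B\ne0,\qquad \ell w=\frac{\ell B}{\kappa-\mu}\ne0.\tag{16}
$$

Choose eigenvalues $\mu_\pm$ with $g=\mathrm{Re}(\mu_+-\mu_-)>0$, and left eigenvectors normalized by $\ell_\pm w=1$. Since $|\mu_\pm|\le\alpha<\kappa$, we can choose $c_0>(\ln4)/g$ such that
$$
|\mu_\pm e^{\mu_\pm\theta}|\,\|\ell_\pm\|R\le\tfrac13\kappa e^{\kappa\theta}\qquad\text{for all }\theta\ge c_0.
$$

The hypothesis reads $e^{As_k}(z-\tilde z)=G(\tilde z,\tilde s_k)-G(\tilde z,s_k)$. If $s_k=\tilde s_k$ for some $k$, then $z=\tilde z$. Otherwise $J_k=|e^{\kappa\tilde s_k}-e^{\kappa s_k}|>0$ for both $k$, and
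$$
e^{\mu_\pm s_k}\ell_\pm(z-\tilde z)=\int_{s_k}^{\tilde s_k}\big(\mu_\pm e^{\mu_\pm\theta}\ell_\pm\tilde z+\kappa e^{\kappa\theta}\big)\,d\theta .
$$
For either sign, the modulus of the integral lies in $[\frac23J_k,\frac43J_k]$. Hence $\ell_\pm(z-\tilde z)\ne0$ and
$$
\frac12\le e^{gs_k}\frac{|\ell_+(z-\tilde z)|}{|\ell_-(z-\tilde z)|}\le2,\qquad k=1,2.
$$
Thus $e^{g(s_2-s_1)}\le4$, which contradicts $s_2-s_1\ge c_0$. ∎

### Proof of Lemma 4

A *trajectory* means a solution of $\dot x=Ax+Bv$ with a bounded piecewise continuous input. Since $m\ge2$, each $L_k$ is annihilated by some left eigenvector. Hence a vector on which no left eigenvector vanishes lies outside $\mathcal L$. By (16), this applies to $B$ and $w$. It also applies to $G(-w,s)$ for $s>0$, because $\ell G(-w,s)=(e^{\kappa s}-e^{\mu s})\ell w\ne0$.

*Step 1: a closed trajectory.* Since $n\ge3$, at most one $L_k$ is a hyperplane. If there is one, (S) shows that the characteristic polynomial is $(\lambda-\mu)q(\lambda)$, where
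$$
q(\lambda)=\prod_{l=1}^{(n-1)/2}\big((\lambda-\sigma)^2+\beta_l^2\big),\qquad \beta_l>0,\quad \mu\in\mathbb R\setminus\{\sigma\}.
$$
In that case put $\nu=\min_l\beta_l/n$. If there is none, put $\sigma=0$ and $\nu=1$. Define
$$
H=\pi/\nu,\qquad f(t)=e^{\sigma t}\sin^n\nu t,\qquad p=(f,\dot f,\dots,f^{(n-1)})'.
$$
By (1), $p$ is a trajectory on $[0,H]$. It satisfies $p(0)=p(H)=0$, and $\dot p(H)$ is a nonzero multiple of $B$.

In the hyperplane case, let $\ell$ be the row of coefficients of $q$ in ascending order. From (1), $\ell A=\mu\ell$ and $\ell B=b$. So the hyperplane is $\ker\ell$, and $\ell w=b/(\kappa-\mu)>0$. With $\partial=d/dt$,
$$
\ell p=q(\partial)f=e^{\sigma t}\prod_l(\partial^2+\beta_l^2)\sin^n\nu t .
$$
For $2\le k\le n$,
$$
(\partial^2+\beta_l^2)\sin^k\nu t=k(k-1)\nu^2\sin^{k-2}\nu t+(\beta_l^2-k^2\nu^2)\sin^k\nu t .
$$
The first coefficient is positive and the second is nonnegative. After $(n-1)/2$ applications we obtain a nonnegative combination of powers of $\sin\nu t$, with a positive coefficient on the first power. Hence $\ell p>0$ on $(0,H)$.

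*Step 2: avoiding the hyperplane.* Put
$$
W=\int_0^{H/2}e^{-As}BB'e^{-A's}ds,\qquad K(t)=-B'e^{-A't}W^{-1}\quad(0\le t\le H/2),
$$
and $K=0$ afterwards. Then $M(0)=I$, and $M(t)=0$ for $t\ge H/2$. For any $\Lambda>0$, the trajectory $\gamma_0=Mw+\Lambda p$ joins $w$ to $0$ in time $H$.

In the hyperplane case, $\ell Mw>0$ on some $[0,t']$ with $0<t'<H/2$, and $\ell p$ has a positive minimum on $[t',H/2]$. A large $\Lambda$ therefore gives $\ell\gamma_0>0$ on $[0,H)$. In the other case take $\Lambda=1$.

*Step 3: avoiding the other subspaces.* The set $\mathcal L$ is closed and invariant under scaling. We have $\gamma_0(0)=w\notin\mathcal L$, and $\gamma_0(t)/(H-t)$ tends to a nonzero multiple of $B$ as $t\uparrow H$. So there is $\iota\in(0,H/2)$ such that $\gamma_0$ avoids $\mathcal L$ on $[0,\iota]\cup[H-\iota,H)$.

By controllability, there is a matrix function $Y$, whose columns are trajectories, that equals $e^{At}$ on $[\iota,H-\iota]$ and vanishes outside $[\iota/2,H-\iota/2]$. Put $\gamma=\gamma_0+Y\xi_0$. For all sufficiently small $\xi_0$, compactness shows that $\gamma$ still avoids $\mathcal L$ on $[0,\iota]\cup[H-\iota,H)$. It also still avoids the hyperplane, if there is one, on $[\iota,H-\iota]$.

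Now let $\dim L_k\le n-2$. Since $L_k$ is invariant under $e^{At}$, the curve $\gamma$ meets $L_k$ during $[\iota,H-\iota]$ only if
$$
\xi_0\in\{x-e^{-At}\gamma_0(t):\ x\in L_k,\ t\in[\iota,H-\iota]\}.
$$
This set is a Lipschitz image of a set of dimension at most $n-1$, so it has measure zero. Choose a small $\xi_0$ outside these finitely many null sets. Then $\gamma$ avoids $\mathcal L$ on $[0,H)$. Let $u^\star$ be its input, and extend both by zero after $H$. This proves (a).

*Step 4: the cone.* The following sets are compact and disjoint from $\mathcal L$:

- $\{\gamma(t)+M(t)\xi:0\le t\le H/2,\ \|\xi\|\le\varepsilon\}$, for small $\varepsilon>0$;
- the closure of $\{\gamma(t)/(H-t):H/2\le t<H\}$, whose only possible additional point is a nonzero multiple of $B$;
- the closure of $\{G(-w,s)/(e^{\kappa s}-1):s>0\}$, whose only possible additional points are $B/\kappa$ and $w$.

By Lemma 2(a), their union lies in some $\mathcal C_\eta$. Scale invariance of $\mathcal C_\eta$ gives (b) and (c). ∎

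### Proof of Lemma 5

The first sampling instant not earlier than $\psi(t+2h)$ comes before $\Psi(t)$. This gives the following property.

**(P)** For each $t\ge0$, some sampled datum has both its origin and its reading time in $[t+2h,\Psi(t)]$.

*Step 1: if $t\ge T$, any cycle started at or before $t$ ends by $\Psi^5(t)$.*

We first show that $t\ge T$ and $t_{k-1}\le t$ imply $t_k\le\Psi^2(t)$. Suppose not. Then the probe acts throughout $[t,\Psi^2(t)]$, and on this interval
$$
\delta(\theta)=\zeta(\theta)+re^{\kappa(\theta-t_0)}w,\qquad \dot\zeta=A\zeta.
$$
Put $F(\theta)=re^{\kappa(\theta-t_0)}\|w\|$. Applying (P) to $t$ and to $\Psi(t)$ gives two data with origins in this interval, where $\theta_1\ge t+2h$ and $\theta_2\ge\theta_1+2h$. Neither datum passes the test (9). By (7),
$$
\|\delta(\theta_l)\|\le\Theta_k\le2Rre^{\kappa(\theta_l-t_0-h)}\le\tfrac12F(\theta_l),\qquad l=1,2.
$$
Consequently
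$$
\tfrac12F(\theta_2)\le\|\zeta(\theta_2)\|\le e^{\alpha(\theta_2-\theta_1)}\|\zeta(\theta_1)\|\le\tfrac32e^{\alpha(\theta_2-\theta_1)}F(\theta_1).
$$
Thus $e^{(\kappa-\alpha)(\theta_2-\theta_1)}\le3$. This contradicts (7), since $R>\|w\|$.

Using this claim twice gives $t_1\le\Psi^2(t)$ and $t_2\le\Psi^4(t)$. Hence $t_2+h\le\Psi^5(t)$.

*Step 2: a cycle with $t_0\ge\Psi(T)$ ends with $\delta=0$. If also $\delta(t_0)=0$, then $\delta\in\mathcal C$ throughout the cycle.*

All data read from $t_0$ on have origins at least $T$. Apply variation of constants, forwards and backwards, from the origin of $y(t_0)$. With (8) and $\|B\|=b$, this gives $\|\delta\|\le r$ on $[T,t_0]$. Hence $z=\delta(t_0)/r-w$ satisfies $\|z\|\le R$, and

$$
\delta(t_0+s)=rG(z,s),\qquad\|\delta(t_0+s)\|\le2Rre^{\kappa s}\qquad(0\le s\le\bar s).\tag{17}
$$

It follows that $\|\delta\|\le\Theta_k$ on $[T,t_{k-1}+h]$. By (9), the origin of $y(t_k)$ lies in $(t_{k-1}+h,t_k]$. So $z$ satisfies (10), and $\hat z=z$ by Lemma 3. The input (11) then produces

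$$
\delta(t_2+t)=re^{\kappa\bar s}\big(\gamma(t)+M(t)e^{-\kappa\bar s}e^{A\bar s}z\big),\qquad0\le t\le h.\tag{18}
$$

This vanishes at $t=h$, because $h\ge H$.

If $\delta(t_0)=0$, then $z=-w$. The trajectory (17) lies in $\mathcal C$ by Lemma 4(c). Since $\bar s\ge h$, (7) gives $\|e^{-\kappa\bar s}e^{A\bar s}w\|\le\varepsilon$. Hence (18) lies in $\mathcal C$ by Lemma 4(b).

*Step 3: a nonzero error is detected and removed.*

Call the follower *ready* at $t$ if every cycle started before $t$ has ended by $t$. By Step 1, it is ready at some $t_a\in[\Psi(T),\Psi^6(T)]$.

If $\delta(t_a)\ne0$, a cycle starts in $[t_a,\Psi^n(t_a)]$. Otherwise $\delta$ would be a nonzero solution of $\dot\delta=A\delta$ on that interval. Property (P), applied to $t_a,\Psi(t_a),\dots,\Psi^{n-1}(t_a)$, would supply $n$ samples of it with origins at least $2h$ apart. By Lemma 2(b), one of them would lie outside $\mathcal C$ and start a cycle, a contradiction. By Steps 1 and 2, the cycle that starts ends by $\Psi^{n+5}(t_a)$ with $\delta=0$.

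Whether or not $\delta(t_a)=0$, there is thus a time $t_b\in[\Psi(T),\Psi^{n+11}(T)]$ at which the follower is ready and $\delta(t_b)=0$.

*Step 4: the cycles stop.*

After $t_b$, old data may still start new cycles. However, $\delta=0$ is preserved while the follower is idle. By Step 2 and induction, every later cycle starts and ends with $\delta=0$ and stays in $\mathcal C$. Therefore $\delta(t)\in\mathcal C$ for all $t\ge t_b$.

Every datum read at or after $\Psi(t_b)$ has origin at least $t_b$, so it lies in $\mathcal C$ and starts no cycle. By Step 1, the last cycle ends by $\Psi^6(t_b)\le\Psi^{n+17}(T)$. From then on $\delta=0$ and $v_i=0$. ∎

### Proof of Theorem 1 and Corollary 1

On each sampling interval, $v_i$ is a bounded piecewise continuous function determined by data already read. From (4) and (6),
$$
\dot S_i\in b\big(\omega_i-\rho\,\mathrm{sign}(S_i)\big),\qquad S_i(0)=0,
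$$
where $\mathrm{sign}(0)=[-1,1]$. The function $S_i\equiv0$ solves this inclusion. It is the only solution, because $S_i\dot S_i\le-b(\rho-\Gamma)|S_i|$. The closed loop therefore has a unique global solution, and almost everywhere

$$
\dot x_i=Ax_i+Bv_i.\tag{19}
$$

(i) We use induction on $D_i$. Put $v_0=0$ and $T_0=0$. If (12) holds for the parent $j$ of $i$, then by (19) Lemma 5 applies with $T=T_j$. It gives $x_i=x_j=x_0$ and $v_i=0$ from time $\Psi^{n+17}(T_j)=T_i$ on.

(ii) Take $\psi(t)=t+\tau^\star$, so that $\Psi(t)=t+\tau^\star+3h$.

(iii) Let $Q_k$ be the supremum, over all followers, of the following quantities: $E_0$, the errors $\|e_i\|$ on $[0,kh]$, the inputs $|v_i|$ on $[0,kh)$, and the amplitudes $r$ chosen before $kh$. Then $Q_0=E_0$.

By (8), an amplitude chosen at time $kh$ is at most $e^{\alpha kh}(2+bkh)Q_k$. On $[kh,(k+1)h)$, each $|v_i|$ is zero or at most the current amplitude times a constant that depends only on $k$ and the design. For (11) this follows from $\bar s\le kh$ and $\|\hat z\|\le R$. With (19) we obtain $Q_{k+1}\le C_kQ_k$, where $C_k$ depends only on $k$ and the design. Iterating up to $\max_iT_i$ and using (i) proves (iii).

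For the corollary, Lemma 1 reduces the non-Hurwitz case to Theorem 1. If $A$ is Hurwitz and $v_i=0$, then (19) gives $\dot e_i=Ae_i$. ∎

### Proof of Theorem 2

We construct a random delay for which every measurement has mean zero.

Put $\Delta=\pi/\beta$. By (14), there is $T>\Delta/\bar d$ with $3T+2\Delta<\tau^\star$. Since $\bar dT/\Delta>1$, there is a smooth nondecreasing $\varphi:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, with derivative at most $\bar dT/\Delta$.

Let $g_{-1},g_0,g_1,\dots$ be independent $\{0,1\}$-valued variables with $\Pr(g_k=1)=1/(1+e^{-\sigma\Delta})$. Since $e^{-\mu\Delta}=-e^{-\sigma\Delta}$,

$$
\mathbb E\,e^{-\mu\Delta g_k}=0.\tag{20}
$$

For $t=(k+s)T$, with an integer $k\ge0$ and $0\le s\le1$, define
$$
\tau(t)=3T+\Delta\big[(1-\varphi(s))g_{k-1}+g_k+\varphi(s)g_{k+1}\big].
$$
Every realization belongs to $\mathcal D$, and the closed loop is defined by the method of steps. On a bounded time interval only finitely many $g_k$ matter, so expectations are finite sums. Independence and (20) give $\mathbb Ee^{-\mu\tau(t)}=0$. Hence $\mathbb E\,x_0(t-\tau(t))=0$ for all $t\ge0$.

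We show by induction on $k$ that $\mathbb EX=0$ up to time $kT$ and that $\mathbb Ey_{ij}=0$ on $[0,kT)$. For $k=0$ this is the initial condition. Let $t\in[kT,(k+1)T]$. The origin $t-\tau(t)$ is at most $(k-2)T$ and depends only on $g_{k-1},g_k,g_{k+1}$. By causality, the trajectory $X$ up to time $(k-2)T$ depends only on the $g_l$ with $l\le k-2$. Independence and the induction hypothesis give $\mathbb EX(t-\tau(t))=0$. Therefore $\mathbb Ey_{ij}(t)=0$ on every link. Linearity and causality now give $\mathbb EX=0$ up to time $(k+1)T$.

Thus $\mathbb Ee_i(t)=-x_0(t)$ for all $t\ge0$, which gives the first inequality in (15). The infimum in (15) is positive because $\sigma\ge0$ and the vectors $\mathrm{Re}\,\xi$ and $\mathrm{Im}\,\xi$ are linearly independent. Finally, if $e_i$ were uniformly bounded and tended to zero for every realization, dominated convergence would give $x_0(t)\to0$, a contradiction. ∎

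### Proof of Theorem 3

Compare two executions with zero initial data for the followers. In the first, $x_0\equiv0$. In the second, $x_0(t)=e^{At}c$ with $c\ne0$.

We claim that every follower with $D_i\ge k$ has the same trajectory in both executions up to time $(k-1)\tau^\star$. For $k=1$ this is the initial condition. If $D_i\ge k+1$, then $i$ and all its neighbors are at distance at least $k$ from the leader. By the induction hypothesis, the signals $y_{ij}$ agree up to time $k\tau^\star$, and hence so does $x_i$.

A follower at distance $D$ therefore has the same state in both executions at every time up to $(D-1)\tau^\star$. The two leader states differ at all times. Exact consensus thus cannot hold in both executions at any $T\le(D-1)\tau^\star$. ∎
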